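\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsfonts,amsmath,amsthm,mathtools}
\usepackage{natbib}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\W}{\mathcal{W}_{2}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bias}{\mathbf{b}}
\newcommand{\vari}{\mathbf{v}}
\newcommand{\cP}{c_{\mathrm{P}}}
\newcommand{\tG}{\widetilde{G}}

\title[A short proof for Langevin-type Monte Carlo]{A short proof of a non-asymptotic bound for Langevin-type Monte Carlo algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

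\begin{document}

\begin{abstract}
We give a short proof of Nakakita's 2-Wasserstein error bound for stochastic gradient Langevin Monte Carlo with dissipative potentials whose gradients may be discontinuous.
The assumptions and the constants are unchanged.
We compare the algorithm with the proximal sampler rather than with the Langevin diffusion.
One step of this sampler is an implicit Euler step plus a centred error, so the comparison reduces to a linear recursion and needs no change of measure on path space.
The argument also closes a gap in the original proof, where a Lipschitz constant appears in place of its square.
\end{abstract}

\maketitle

\section{Introduction}
Given a potential $U:\R^{d}\to[0,\infty)$ and $\beta>0$, we wish to draw approximate samples from $\pi(\diff x)\propto e^{-\beta U(x)}\diff x$.
The stochastic gradient Langevin Monte Carlo (SG-LMC) algorithm with step size $\eta>0$ returns the values $Y_{k\eta}$ of the process
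\begin{equation}\label{eq:sglmc}
    \diff Y_{t}=-G\left(Y_{\lfloor t/\eta\rfloor\eta},a_{\lfloor t/\eta\rfloor\eta}\right)\diff t+\sqrt{2\beta^{-1}}\,\diff B_{t},\qquad Y_{0}=\xi.
\end{equation}
Here $G$ is measurable, the $a_{i\eta}$ are i.i.d., $B$ is a Brownian motion, and $\{a_{i\eta}\}$, $B$, $\xi$ are independent.
\citet[Theorem 2.1.1]{N} bounds the 2-Wasserstein distance between $\pi$ and the law $\mu_{k\eta}$ of $Y_{k\eta}$ when $U$ is dissipative and $\nabla U$ has a finite modulus of continuity $\omega_{\nabla U}$, which need not vanish at zero.
Our purpose is to prove this theorem more simply.

Let us recall the original argument.
It replaces $U$ by a mollification $V$ at scale $r$, whose gradient is Lipschitz with constant $L=(d+2)\omega_{\nabla U}(r)/r$.
It then constructs the likelihood ratio between \eqref{eq:sglmc} and the Langevin diffusion for $V$ by the Liptser--Shiryaev theory, and estimates their Kullback--Leibler (KL) divergence on path space.
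This route produces the factor $L^{2}$, whereas the theorem asserts the factor $L$.
The square is dropped in one step of that proof, and Section \ref{sec:power} shows that the divergence on path space does not obey the asserted bound.
A proof of the theorem as stated must therefore use some cancellation between the errors of successive steps.

We obtain the cancellation by changing the reference process.
With $h=\eta/\beta$, the proximal sampler moves from $x$ to $y=x+\sqrt{h}Z$ and then draws $X$ from the density proportional to $\exp(-\beta V-|\cdot-y|^{2}/2h)$.
The second move can be realised as
\begin{equation}\label{eq:idea}
    X+\eta\nabla V(X)=y+\sqrt{h}Z'+e,\qquad \E e=\zero,\qquad \E|e|^{2}\le\eta^{2}\E|\nabla V(X)|^{2},
\end{equation}
where $Z,Z'$ are independent standard Gaussian vectors.
We drive the sampler with the noise of the algorithm and pull it towards the algorithm at rate $L$.
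The centred errors then keep the two at a distance of order $\sqrt{\eta/L}$.
The pull is a drift of order $\sqrt{L\eta}$, so it costs KL divergence of order $L\eta$ per unit time, as the theorem requires.

\subsection{Related works}
The theorem and the use of mollification are due to \citet{N}, who builds on \citet{RRT}; we know of no other proof of it.
Lemmas \ref{lem:V}, \ref{lem:div} and \ref{lem:Y} below are elementary estimates from these two papers, which we prove again.
Among other results for irregular drifts, \citet{BJ} treat the Euler scheme with bounded measurable drift, and \citet{JLMS} treat non-smooth semi-convex potentials.

The proximal sampler was studied by \citet{LST}.
Its $\chi^{2}$-contraction under a Poincar\'e inequality is Theorem 4 of \citet{CCSW}; see also \citet{KO}.
We include a short proof.
\citet{LC} observe that Langevin Monte Carlo is an inexact proximal sampler.

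Paying in entropy for a pull between two processes is the method of \citet{ATW}.
\citet{AC} develop it in discrete time and show that it benefits from centred local errors; Proposition \ref{prop:main} is an argument of their kind.
The closest precedent for \eqref{eq:idea} is \citet{PW}, who split the local error of the Euler scheme into a telescoping term and a martingale difference for strongly log-concave targets; see also \citet{XZ}.
They solve a Poisson equation along the stationary diffusion.
In \eqref{eq:idea} the corrector is simply $\eta\nabla V$, and neither stationarity nor convexity is needed.

Finally, Lemma \ref{lem:PI} is the argument of \citet{BBCG} written without a Lyapunov function, and Lemma \ref{lem:BV} is an inequality of \citet{BV} with a smaller coefficient in its first term.

\subsection{Contributions}
We prove Theorem 2.1.1 of \citet{N} with all of its constants, and with its unspecified absolute constant equal to one.
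The new ingredient is the use of \eqref{eq:idea}.
Likelihood ratios of diffusion-type processes are replaced by the KL divergence between two Gaussian vectors.
The It\^o and localisation arguments for moments and the Lyapunov criterion for the Poincar\'e inequality are replaced by one integration by parts.
No lemma of \citet{N} is assumed.

\subsection{Outline}
Section \ref{sec:main} states the theorem.
Section \ref{sec:pre} collects the estimates that do not involve the algorithm, and Section \ref{sec:proof} contains the proof.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $B_{R}(\zero)$ for the centred ball of radius $R$, $\Law(X)$ for the law of $X$, $\|X\|:=(\E|X|^{2})^{1/2}$, and $\nu(\varphi):=\int\varphi\,\diff\nu$.
The symbols $\W$, $D(\cdot\|\cdot)$ and $\chi^{2}(\cdot\|\cdot)$ denote the 2-Wasserstein distance, the KL divergence and the $\chi^{2}$-divergence.
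The Poincar\'e constant $\cP(\nu)$ has its usual meaning: the least $c$ such that $\Var_{\nu}(\varphi)\le c\,\nu(|\nabla\varphi|^{2})$ for all $\varphi\in\mathcal{C}^{1}$ with bounded gradient.
For a vector field $\phi$, let
\[
    \omega_{\phi}(s):=\sup_{|x-y|\le s}|\phi(x)-\phi(y)|,\qquad \|\phi\|_{\M}:=|\phi(\zero)|+\omega_{\phi}(1).
\]
Cutting a segment into pieces of length at most $s$ shows that $\omega_{\phi}$ is finite everywhere if it is finite at some $s>0$, and that
\begin{equation}\label{eq:growth}
    |\phi(x)|\le|\phi(\zero)|+\omega_{\phi}(s)(1+|x|/s).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{The error estimate for general SG-LMC}
Let $\rho$ be the probability density proportional to $((1-|x|^{2})\vee0)^{2}$.
Fix $r\in(0,1]$ and set
\[
    \rho_{r}(x):=r^{-d}\rho(x/r),\quad V:=U\ast\rho_{r},\quad \bar{\pi}(\diff x)\propto e^{-\beta V(x)}\diff x,\quad \tG(x):=\E[G(x,a_{0})].
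\]
In \citet{N}, $V$ and $\bar{\pi}$ are called $\bar{U}_{r}$ and $\bar{\pi}^{r}$.
The assumptions are the following.
\begin{enumerate}
    \item[(A1)] $U\in W^{1,\infty}_{\mathrm{loc}}(\R^{d})$. A representative $\nabla U$ of the weak gradient is fixed.
    \item[(A2)] $G$ is finite everywhere.
    \item[(A3)] $\|\nabla U\|_{\M}<\infty$ and $\|\tG\|_{\M}<\infty$.
    \item[(A4)] There are $m,\tilde{m},b,\tilde{b}>0$ with $\langle x,\nabla U(x)\rangle\ge m|x|^{2}-b$ and $\langle x,\tG(x)\rangle\ge\tilde{m}|x|^{2}-\tilde{b}$ for all $x$.
    \item[(A5)] There are $\delta_{\bias,r,0},\delta_{\bias,r,2},\delta_{\vari,0},\delta_{\vari,2}\ge0$ such that for almost all $x$,
    \begin{align*}
        |\tG(x)-\nabla V(x)|^{2}&\le2\delta_{\bias,r,2}|x|^{2}+2\delta_{\bias,r,0},\\
        \E|G(x,a_{0})-\tG(x)|^{2}&\le2\delta_{\vari,2}|x|^{2}+2\delta_{\vari,0}.
    \end{align*}
    \item[(A6)] The law of $\xi$ is $\mu_{0}(\diff x)\propto e^{-\Psi(x)}\diff x$, where $\Psi\ge0$ and, for some $\psi_{0},\psi_{2}>0$,
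    \[
        (2\vee\beta\|\nabla U\|_{\M})|x|^{2}-\psi_{0}\le\Psi(x)\le\psi_{2}|x|^{2}+\psi_{0}.
    \]
\end{enumerate}
Put $\delta_{r,i}:=\delta_{\bias,r,i}+\delta_{\vari,i}$, $\kappa_{0}:=\log\mu_{0}(e^{|x|^{2}})$, $U_{0}:=\|U\|_{L^{\infty}(B_{1}(\zero))}$, $\bar{b}:=b+\omega_{\nabla U}(1)$, $K:=d+\beta\bar{b}$, $\cP:=\cP(\bar{\pi})$, and
\begin{align*}
    \kappa_{\infty}&:=\kappa_{0}+2\left(1\vee\frac{1}{\tilde{m}}\right)\left(\tilde{b}+\|\tG\|_{\M}^{2}+\delta_{\vari,0}+\frac{d}{\beta}\right),\\
    C_{0}&:=(d+2)\left(\frac{\beta}{3}\left(\|\tG\|_{\M}^{2}+\delta_{\vari,0}+\left(\omega_{\tG}(1)^{2}+\delta_{\vari,2}\right)\kappa_{\infty}\right)+\frac{d}{2}\right),\\
    C_{1}&:=2\sqrt{4\kappa_{0}+\frac{16K}{\beta m}+\frac{10}{1\wedge(\beta m/4)}},\\
    C_{2}&:=3^{\beta b/2}\left(\frac{3\psi_{2}}{\beta m}\right)^{d/2}\exp\left(\beta\left(2\|\nabla U\|_{\M}+U_{0}\right)+2\psi_{0}\right).
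\end{align*}

\begin{theorem}[error estimate of general SG-LMC]\label{thm:main}
Assume (A1)--(A6) and $0<\eta\le1\wedge\frac{\tilde{m}}{2(\omega_{\tG}(1)^{2}+\delta_{\vari,2})}$.
Then for every $k\in\N$,
\[
    \W(\mu_{k\eta},\pi)\le2C_{1}\left(f^{1/2}+f^{1/4}\right)+\sqrt{2C_{2}\cP}\exp\left(-\frac{k\eta}{2\beta\cP}\right),
\]
where
\[
    f:=\left(C_{0}\frac{\omega_{\nabla U}(r)}{r}\eta+\beta\left(\delta_{r,2}\kappa_{\infty}+\delta_{r,0}\right)\right)k\eta+\beta r\omega_{\nabla U}(r).
\]
Moreover,
\begin{equation}\label{eq:cP}
    \cP\le\frac{2}{\beta mK}+\frac{4K}{\beta m}\exp\left(\beta\left(\frac{3}{2}\|\nabla U\|_{\M}\left(1+\frac{4K}{\beta m}\right)+U_{0}\right)\right).
\end{equation}
\end{theorem}

From now on the hypotheses of the theorem are in force, and
\[
    \omega:=\omega_{\nabla U},\qquad L:=(d+2)\omega(r)/r.
\]

\subsection{The power of the Lipschitz constant}\label{sec:power}
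This subsection is not used in the proof.
The proof of Lemma 5.3.1 of \citet{N} bounds $|\nabla V(x)-\nabla V(y)|^{2}$ by $L|x-y|^{2}$ instead of $L^{2}|x-y|^{2}$.
The following example shows that the step cannot be repaired on path space.

Let $d=\beta=1$ and $U(x)=x^{2}/2+r(1+\cos(x/r))$, where $1/r$ is a large integer.
Then $V'(x)=x-c\sin(x/r)$ with $c=\int\rho(z)\cos z\,\diff z>0$.
Take $G=V'$, $\Psi(x)=3x^{2}$, $\eta=r^{2}$ and $k\eta=1$.
The assumptions hold uniformly in $r$ with $\delta_{r,0}=\delta_{r,2}=0$, so $f=\mathcal{O}(r)$.
The divergence on path space is
\[
    \frac{1}{4}\int_{0}^{1}\E\left|V'(Y_{t})-V'(Y_{\lfloor t/\eta\rfloor\eta})\right|^{2}\diff t.
\]
Let $t$ lie in the second half of a step, and condition on $Y_{\lfloor t/\eta\rfloor\eta}$.
Then $Y_{t}/r$ is Gaussian with variance in $[1,2]$.
Hence $\sin(Y_{t}/r)$ has variance at least $(1-e^{-1})^{2}/2$, whilst $Y_{t}$ has variance at most $2r^{2}$.
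The integral therefore stays bounded away from zero as $r\to0$.

\section{Preliminary results}\label{sec:pre}

\subsection{Quoted results}
We use Pinsker's inequality, the chain rule and data processing for $D$, the entropy inequality $\mu(\varphi)\le D(\mu\|\nu)+\log\nu(e^{\varphi})$, and the invariance of a Gibbs distribution under its Langevin diffusion when the drift is Lipschitz.
Beyond these textbook facts we quote three results.
\begin{enumerate}
    \item[(Q1)] If $\nu\propto e^{-F}$ with $F\in\mathcal{C}^{1}$ has a finite second moment, then $\W(\mu,\nu)^{2}\le2\cP(\nu)\chi^{2}(\mu\|\nu)$ \citep[Theorem 1.1]{Liu}. The original proof relies on this as well.
    \item[(Q2)] If $\varphi\in\mathcal{C}^{1}(\R^{d})$ has Lebesgue mean zero on $B_{R}(\zero)$, then $\int_{B_{R}(\zero)}\varphi^{2}\le\frac{R^{2}}{2}\int_{B_{R}(\zero)}|\nabla\varphi|^{2}$ \citep{PWe,Beb}.
    \item[(Q3)] The $\W$-optimal coupling of a non-degenerate Gaussian law with a law of finite second moment is given by a map (Brenier's theorem). If the two laws depend measurably on a parameter, the map can be chosen jointly measurable \citep{FGM}; see also \citet[Corollary 5.22]{Vil}.
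\end{enumerate}

\subsection{Properties of the mollified potential}
We take the locally Lipschitz version of $U$.
By Fubini's theorem, the fundamental theorem of calculus holds for $U$ and $\nabla U$ along almost every ray from any given point.
Let $\zeta$ have density $\rho_{r}$, so that $|\zeta|\le r$, $\E\zeta=\zero$, $V(x)=\E U(x-\zeta)$ and $\nabla V(x)=\E\nabla U(x-\zeta)$.

\begin{lemma}\label{lem:V}
The function $V$ is of class $\mathcal{C}^{2}$, its gradient is $L$-Lipschitz, and $L\ge3m$.
For all $x$,
\begin{equation}\label{eq:V}
    \langle x,\nabla V(x)\rangle\ge m|x|^{2}-\bar{b},\qquad 0\le V(x)\le U_{0}+\|\nabla U\|_{\M}\left(2|x|+|x|^{2}/2\right).
\end{equation}
\end{lemma}

\begin{proof}
As $\rho_{r}$ is $\mathcal{C}^{1}$ with compact support, $V$ is $\mathcal{C}^{2}$ and
\[
    \nabla^{2}V(x)=\int(\nabla U(x-z)-\nabla U(x))\nabla\rho_{r}(z)^{\top}\diff z.
\]
The norm of this matrix is at most $r^{-1}\omega(r)\int|\nabla\rho|\le L$, because in polar coordinates
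\[
    \int|\nabla\rho|=\frac{\int_{0}^{1}4(1-s^{2})s^{d}\,\diff s}{\int_{0}^{1}(1-s^{2})^{2}s^{d-1}\,\diff s}=\frac{d(d+2)(d+4)}{(d+1)(d+3)}\le d+2.
\]
Comparing (A4) with \eqref{eq:growth} as $|x|\to\infty$ gives $m\le\omega(r)/r\le L/3$.
Next,
\[
    \langle x,\nabla V(x)\rangle=\E\langle x-\zeta,\nabla U(x-\zeta)\rangle+\E\langle\zeta,\nabla U(x-\zeta)-\nabla U(x)\rangle\ge m|x|^{2}-b-r\omega(r).
\]
Finally, $V(\zero)\le U_{0}$, and $|\nabla V(x)|\le\|\nabla U\|_{\M}(2+|x|)$ by \eqref{eq:growth}.
Integrating along $[\zero,x]$ gives the upper bound on $V$.
\end{proof}

\begin{lemma}\label{lem:div}
We have $D(\pi\|\bar{\pi})\le\beta r\omega(r)$ and $\chi^{2}(\mu_{0}\|\bar{\pi})\le C_{2}$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\int e^{-\beta V}\le\int e^{-\beta U}$, so $D(\pi\|\bar{\pi})\le\beta\,\pi(V-U)$.
The first claim follows from
\[
    V(x)-U(x)=-\E\int_{0}^{1}\langle\nabla U(x-s\zeta)-\nabla U(x),\zeta\rangle\,\diff s\le r\omega(r).
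\]
By (A4) and $U\ge0$, for almost all $x$,
\[
    U(x)\ge\int_{1/\sqrt{3}}^{1}\langle x,\nabla U(sx)\rangle\,\diff s\ge\frac{m}{3}|x|^{2}-\frac{b}{2}\log3.
\]
With (A6) this gives $\int e^{-\beta V}/\int e^{-\Psi}\le3^{\beta b/2}(3\psi_{2}/\beta m)^{d/2}e^{\psi_{0}}$.
By \eqref{eq:V}, (A6) and $2|x|\le2+|x|^{2}/2$, we also have $\beta V-\Psi\le\beta(2\|\nabla U\|_{\M}+U_{0})+\psi_{0}$.
Hence $\diff\mu_{0}/\diff\bar{\pi}\le C_{2}$, which implies the second claim.
\end{proof}

\subsection{Moments and Poincar\'e inequalities}
Let $q\propto e^{-F}$ be a probability measure such that $\nabla F$ is Lipschitz and $\langle x,\nabla F(x)\rangle\ge\alpha|x|^{2}-\gamma$ with $\alpha>0$.
Then $q$ has Gaussian tails.
For $\varphi\in\mathcal{C}^{1}$ with bounded gradient, the identity $\int\mathrm{div}(x\varphi^{2}e^{-F})=0$ yields
\begin{equation}\label{eq:ibp}
    q\left((\alpha|x|^{2}-d-\gamma)\varphi^{2}\right)\le2q\left(\varphi\langle x,\nabla\varphi\rangle\right).
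\end{equation}
For $q=\bar{\pi}$ we can take $\alpha=\beta m$ and $d+\gamma=K$.

\begin{lemma}\label{lem:mom}
We have $q(|x|^{2})\le(d+\gamma)/\alpha$, and $\log q(e^{\lambda|x|^{2}})\le\lambda(d+\gamma)/(\alpha-2\lambda)$ for $0<\lambda<\alpha/2$.
\end{lemma}

\begin{proof}
The first bound is \eqref{eq:ibp} with $\varphi=1$.
For $\tilde{q}\propto e^{\lambda|x|^{2}}q$, Jensen's inequality gives $\log q(e^{\lambda|x|^{2}})=-\log\tilde{q}(e^{-\lambda|x|^{2}})\le\lambda\tilde{q}(|x|^{2})$.
Now apply the first bound to $\tilde{q}$, with $\alpha-2\lambda$ in place of $\alpha$.
\end{proof}

\begin{lemma}\label{lem:PI}
The bound \eqref{eq:cP} holds, and $\cP\ge1/(\beta L)$.
\end{lemma}

\begin{proof}
Insert $2\varphi\langle x,\nabla\varphi\rangle\le\frac{\beta m}{2}|x|^{2}\varphi^{2}+\frac{2}{\beta m}|\nabla\varphi|^{2}$ into \eqref{eq:ibp} for $\bar{\pi}$.
With $R^{2}:=4K/(\beta m)$, the weight $\frac{\beta m}{2}|x|^{2}-K$ is at least $K$ outside $B_{R}(\zero)$ and at least $-K$ inside.
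Thus
\[
    \Var_{\bar{\pi}}(\varphi)\le\bar{\pi}(\varphi^{2})\le\frac{2}{\beta mK}\bar{\pi}(|\nabla\varphi|^{2})+2\int_{B_{R}(\zero)}\varphi^{2}\,\diff\bar{\pi}.
\]
We may assume that $\varphi$ has Lebesgue mean zero on the ball.
There $0\le V\le U_{0}+\frac{3}{2}\|\nabla U\|_{\M}(1+R^{2})$ by \eqref{eq:V}, so (Q2) gives \eqref{eq:cP}.
For the lower bound put $F=\beta V$.
Integration by parts and the Cauchy--Schwarz inequality give
\[
    1=\mathrm{Cov}_{\bar{\pi}}(x_{1},\partial_{1}F)^{2}\le\Var_{\bar{\pi}}(x_{1})\,\bar{\pi}((\partial_{1}F)^{2})=\Var_{\bar{\pi}}(x_{1})\,\bar{\pi}(\partial_{1}^{2}F)\le\cP\beta L.\qedhere
\]
\end{proof}

\subsection{From KL divergence to the 2-Wasserstein distance}

\begin{lemma}\label{lem:BV}
If $\lambda>0$, $\log\nu(e^{\lambda|x|^{2}})\le\Lambda$ and $D:=D(\mu\|\nu)<\infty$, then
\[
    \sqrt{\lambda}\,\W(\mu,\nu)\le\sqrt{D}+\sqrt{4\Lambda+6}\,(D/2)^{1/4}.
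\]
\end{lemma}

\begin{proof}
The entropy inequality gives $\lambda\mu(|x|^{2})\le D+\Lambda$ and $\lambda\nu(|x|^{2})\le\Lambda$.
Hence $\sqrt{\lambda}\,\W(\mu,\nu)\le\sqrt{D}+2\sqrt{\Lambda}$, which suffices if $D\ge2$.

Suppose that $t:=\sqrt{D/2}\in(0,1)$.
Let $\psi:=(\lambda|x|^{2}-\Lambda)\vee0$, so that $\nu(e^{\psi}-1)\le1$, and let $\varphi:=t\psi\,\mathrm{sgn}(\diff\mu/\diff\nu-1)$.
The power series shows that $e^{\varphi}-1-\varphi\le t^{2}(e^{\psi}-1)$.
By the entropy inequality and $\log z\le z-1$,
\[
    t\int\psi\,\diff|\mu-\nu|=\mu(\varphi)-\nu(\varphi)\le D+\nu(e^{\varphi}-1-\varphi)\le3t^{2}.
\]
By Pinsker's inequality, $|\mu-\nu|$ has mass at most $2t$.
A coupling that leaves the common part of $\mu$ and $\nu$ in place now gives
\[
    \lambda\W(\mu,\nu)^{2}\le2\int\lambda|x|^{2}\,\diff|\mu-\nu|\le2\int(\Lambda+\psi)\,\diff|\mu-\nu|\le(4\Lambda+6)t.\qedhere
\]
\end{proof}

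For the rest of the paper we fix
\[
    \lambda:=1\wedge\frac{\beta m}{6},\qquad\Lambda:=\lambda\left(\kappa_{0}+\frac{3K}{\beta m}\right),\qquad\Phi(u):=C_{1}\left(\frac{u}{6}+\sqrt{\frac{u}{5}}\right).
\]
The definition of $C_{1}$ and $K\ge1$ give
\begin{equation}\label{eq:C1}
    C_{1}^{2}\ge40\vee\frac{224}{\beta m}\ge\frac{36}{\lambda},\qquad\frac{4\Lambda+6}{\lambda}\le\frac{C_{1}^{2}}{4}.
\end{equation}
Since $4\sqrt{2}\ge5$, Lemma \ref{lem:BV} implies that
\begin{equation}\label{eq:Phi}
    \W(\mu,\nu)\le\Phi\left(\sqrt{D(\mu\|\nu)}\right)\quad\text{whenever }\log\nu(e^{\lambda|x|^{2}})\le\Lambda.
\end{equation}
By Lemma \ref{lem:mom}, this applies to $\nu=\bar{\pi}$.

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Moments of the algorithm}
Write $g(t):=G(Y_{\lfloor t/\eta\rfloor\eta},a_{\lfloor t/\eta\rfloor\eta})$ and define $\sigma,\varepsilon\ge0$ by
\[
    \sigma^{2}:=2\left(\|\tG\|_{\M}^{2}+\delta_{\vari,0}+(\omega_{\tG}(1)^{2}+\delta_{\vari,2})\kappa_{\infty}\right),\qquad\varepsilon^{2}:=2(\delta_{r,2}\kappa_{\infty}+\delta_{r,0}).
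\]

\begin{lemma}\label{lem:Y}
For all $t\ge0$, we have $\|Y_{t}\|^{2}\le\kappa_{\infty}$, $\|g(t)\|\le\sigma$ and $\|\nabla V(Y_{t})\|\le\sigma+\varepsilon$.
If $t$ is a multiple of $\eta$, then also $\|g(t)-\nabla V(Y_{t})\|\le\varepsilon$.
\end{lemma}

\begin{proof}
Each $Y_{t}$ has a density, so (A5) applies to it, and $\|Y_{0}\|^{2}\le\kappa_{0}$ by Jensen's inequality.
Let $t=i\eta$ and suppose that $\|Y_{t}\|^{2}\le\kappa_{\infty}$.
As $a_{t}$ is independent of $Y_{t}$, (A5) and \eqref{eq:growth} give
\[
    \|g(t)\|^{2}\le2(\|\tG\|_{\M}^{2}+\delta_{\vari,0})+2(\omega_{\tG}(1)^{2}+\delta_{\vari,2})\|Y_{t}\|^{2}\le\sigma^{2}.
\]
For $s\in[0,\eta]$, (A4) and the condition on $\eta$ then give
\begin{align*}
    \|Y_{t+s}\|^{2}&=\|Y_{t}\|^{2}-2s\E\langle Y_{t},\tG(Y_{t})\rangle+s^{2}\|g(t)\|^{2}+2sd/\beta\\
    &\le(1-s\tilde{m})\|Y_{t}\|^{2}+2s\left(\tilde{b}+\|\tG\|_{\M}^{2}+\delta_{\vari,0}+d/\beta\right)\le\kappa_{\infty}.
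\end{align*}
Here $s\tilde{m}\le1/2$, because $\tilde{m}\le\omega_{\tG}(1)$ by (A4) and \eqref{eq:growth}.
The first two claims follow by induction.
The other two follow from $\|\tG(Y_{t})\|\le\sigma$, (A5), and the bias--variance decomposition.
\end{proof}

\subsection{The proximal sampler}
Fix a step size $\tau>0$ with $\theta:=L\tau\le1/9$, and put $h:=\tau/\beta$.
Let $Z$ be a standard Gaussian vector.
Define
\[
    q_{y}(\diff x)\propto\exp\left(-\beta V(x)-\frac{|x-y|^{2}}{2h}\right)\diff x,\qquad Q\varphi(x):=\E\,q_{x+\sqrt{h}Z}(\varphi),\qquad\nu_{n}:=\mu_{0}Q^{n}.
\]
Since $2\langle x,x-y\rangle\ge|x|^{2}-|y|^{2}$, Lemma \ref{lem:mom} applies to $q_{y}$ with $\alpha=\beta m+1/(2h)$ and $d+\gamma=K+|y|^{2}/(2h)$.
With $p:=1+2h(\beta m-2\lambda)$, it gives
\begin{equation}\label{eq:qy}
    q_{y}(|x|^{2})\le|y|^{2}+2hK,\qquad\log q_{y}(e^{\lambda|x|^{2}})\le\lambda(|y|^{2}+2hK)/p.
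\end{equation}

\begin{lemma}[integrability and convergence]\label{lem:prox}
For all $n\ge0$,
\[
    \log\nu_{n}(e^{\lambda|x|^{2}})\le\Lambda,\qquad\W(\nu_{n},\bar{\pi})\le\sqrt{2C_{2}\cP}\,e^{-n\tau/(2\beta\cP)}.
\]
\end{lemma}

\begin{proof}
A Gaussian integral gives $\log\E e^{s|x+\sqrt{h}Z|^{2}}\le s(|x|^{2}+hd)/(1-2sh)$ for $0<2sh<1$.
Take $s=\lambda/p$ and note that $p-2h\lambda\ge1+h\beta m$.
By \eqref{eq:qy},
\[
    \log Q(e^{\lambda|\cdot|^{2}})(x)\le\frac{\lambda(|x|^{2}+3hK)}{1+h\beta m}\le\frac{\lambda|x|^{2}+h\beta m\Lambda}{1+h\beta m}.
\]
By Jensen's inequality, $\Lambda_{n}:=\log\nu_{n}(e^{\lambda|x|^{2}})$ satisfies $\Lambda_{0}\le\lambda\kappa_{0}\le\Lambda$ and $\Lambda_{n+1}\le(\Lambda_{n}+h\beta m\Lambda)/(1+h\beta m)$.
This proves the first claim.

Let $X\sim\bar{\pi}$ be independent of $Z$, let $X':=X+\sqrt{h}Z$, and define $H:L^{2}(\Law(X'))\to L^{2}(\bar{\pi})$ by $H\varphi(x):=\E\varphi(x+\sqrt{h}Z)$.
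The law of $X$ given $X'=y$ is $q_{y}$, so $Q=HH^{*}$.
For bounded $\varphi$ we have $\sqrt{h}\,\nabla H\varphi(x)=\E[Z\varphi(x+\sqrt{h}Z)]$, and Bessel's inequality gives $h|\nabla H\varphi(x)|^{2}\le\Var\,\varphi(x+\sqrt{h}Z)$.
Decomposing the variance conditionally on $X$,
\[
    \Var\,\varphi(X')\ge\Var_{\bar{\pi}}(H\varphi)+h\,\bar{\pi}(|\nabla H\varphi|^{2})\ge(1+h/\cP)\Var_{\bar{\pi}}(H\varphi).
\]
Thus $Q$ is self-adjoint on $L^{2}(\bar{\pi})$, with norm at most $(1+h/\cP)^{-1}$ on centred functions.
By Lemma \ref{lem:PI}, $h/\cP\le\theta\le1$.
Lemma \ref{lem:div} now gives $\chi^{2}(\nu_{n}\|\bar{\pi})\le C_{2}(1+h/\cP)^{-2n}\le C_{2}e^{-nh/\cP}$, and (Q1) gives the second claim.
\end{proof}

We next prove \eqref{eq:idea}.
The map $S(x):=x+\tau\nabla V(x)$ is a homeomorphism of $\R^{d}$, since $\theta<1$.

\begin{lemma}[an implicit Euler step with a centred error]\label{lem:step}
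There is a measurable map $\Gamma$ such that for every $y$, the vector $X:=\Gamma(y,Z)$ has law $q_{y}$, and $e:=S(X)-y-\sqrt{h}Z$ satisfies $\E e=\zero$ and $\|e\|\le\tau\|\nabla V(X)\|$.
\end{lemma}

\begin{proof}
The density of $q_{y}$ satisfies $-h\nabla\log q_{y}=S-y$.
Hence $q_{y}(S)=y$, and $\E e=\zero$ under any coupling.
Let $w$ be the $\W$-distance between $N(y,hI_{d})$ and the image of $q_{y}$ under $S$.
It suffices to show that $w^{2}\le\tau^{2}q_{y}(|\nabla V|^{2})$, for we can then compose the map of (Q3) with $S^{-1}$.

Drive the two equations
\[
    \diff X_{t}=(y-S(X_{t}))\diff t+\sqrt{2h}\,\diff W_{t},\qquad\diff X'_{t}=(y-X'_{t})\diff t+\sqrt{2h}\,\diff W_{t}
\]
with one Brownian motion $W$, starting from their invariant laws $q_{y}$ and $N(y,hI_{d})$.
The difference $u_{t}:=X_{t}-X'_{t}$ has derivative $-v_{t}$, where $v_{t}:=S(X_{t})-X'_{t}$, and $\|v_{t}\|\ge w$ for all $t$.
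Moreover,
\[
    \frac{\diff}{\diff t}|u_{t}|^{2}=-2\langle u_{t},v_{t}\rangle\le|v_{t}-u_{t}|^{2}-|v_{t}|^{2}=\tau^{2}|\nabla V(X_{t})|^{2}-|v_{t}|^{2}.
\]
Integrating and taking expectations, $0\le\|u_{0}\|^{2}+t(\tau^{2}q_{y}(|\nabla V|^{2})-w^{2})$.
Let $t\to\infty$.
\end{proof}

\subsection{Comparison of an Euler chain with the proximal sampler}
Let $\{\F_{j}\}$ be a filtration.
Let $Z_{j},Z'_{j}$ be $\F_{j+1}$-measurable standard Gaussian vectors such that $Z_{j}$, $Z'_{j}$ and $\F_{j}$ are independent.
Consider adapted square-integrable sequences $\{\hat{Y}_{j}\}$ and $\{g_{j}\}$ with
\begin{equation}\label{eq:euler}
    \hat{Y}_{j+1}=\hat{Y}_{j}-\tau g_{j}+\sqrt{h}(Z_{j}+Z'_{j}),\qquad\hat{Y}_{0}\sim\mu_{0}.
\end{equation}

\begin{proposition}\label{prop:main}
Let $n\ge1$, $T=n\tau$ and $\theta=L\tau\le1/9$.
Suppose that $\|g_{j}-\nabla V(\hat{Y}_{j})\|\le M_{0}$ and $\|\nabla V(\hat{Y}_{j})\|\le M_{1}$ for $j\le n$.
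Then
\[
    \W(\Law(\hat{Y}_{n}),\bar{\pi})\le\Phi\left(\sqrt{\beta T/2}\,(M_{0}+6\sqrt{\theta}M_{1})\right)+\sqrt{2C_{2}\cP}\,e^{-T/(2\beta\cP)}.
\]
\end{proposition}

\begin{proof}
Set $X_{0}:=\hat{Y}_{0}$ and define recursively
\[
    \Delta_{j}:=S(X_{j})-\hat{Y}_{j},\qquad X'_{j}:=\hat{Y}_{j}-\tau g_{j}+(1-\theta)\Delta_{j}+\sqrt{h}Z_{j},\qquad X_{j+1}:=\Gamma(X'_{j},Z'_{j}).
\]
These vectors are square integrable by \eqref{eq:qy}, so $M:=\max_{j\le n}\|\nabla V(X_{j})\|$ is finite.

(1) \emph{The two chains stay close.}
Let $e_{0}:=\Delta_{0}=\tau\nabla V(X_{0})$ and $e_{j+1}:=S(X_{j+1})-X'_{j}-\sqrt{h}Z'_{j}$.
By \eqref{eq:euler},
\[
    \Delta_{j+1}=(1-\theta)\Delta_{j}+e_{j+1}.
\]
Apply Lemma \ref{lem:step} conditionally on $\F_{j}$ and $Z_{j}$.
It shows that $e_{0},\ldots,e_{n}$ are orthogonal in $L^{2}$ and have norms at most $\tau M$.
Hence, for $j\le n$,
\begin{equation}\label{eq:Delta}
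    \|\Delta_{j}\|^{2}\le\tau^{2}M^{2}\sum_{i=0}^{j}(1-\theta)^{2i}\le\tau^{2}M^{2}\left((j+1)\wedge\theta^{-1}\right).
\end{equation}
Since $X_{j}-\hat{Y}_{j}=\Delta_{j}-\tau\nabla V(X_{j})$ and $\sqrt{\theta}\le1/3$, we obtain
\begin{equation}\label{eq:close}
    L\|\Delta_{j}\|\le\sqrt{\theta}M,\qquad L\|X_{j}-\hat{Y}_{j}\|\le(\sqrt{\theta}+\theta)M\le\tfrac{4}{3}\sqrt{\theta}M.
\end{equation}
As $\nabla V$ is $L$-Lipschitz, it follows that $M\le M_{1}+\frac{4}{9}M$, that is, $M\le\frac{9}{5}M_{1}$.
By $L\ge3m$ and \eqref{eq:C1}, we have $\tau\le\theta/(3m)\le\theta\beta C_{1}^{2}/672$.
So \eqref{eq:Delta} also gives
\begin{equation}\label{eq:end}
    \|X_{n}-\hat{Y}_{n}\|\le\tau M(\sqrt{n+1}+1)\le3M\sqrt{\tau T}\le\frac{C_{1}}{6}\sqrt{\beta T/2}\,\sqrt{\theta}M.
\end{equation}

(2) \emph{The chain $X$ is a proximal sampler with a small extra drift.}
By the definition of $\Delta_{j}$,
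\[
    X'_{j}=X_{j}+\tau s_{j}+\sqrt{h}Z_{j},\qquad s_{j}:=\nabla V(X_{j})-g_{j}-L\Delta_{j}.
\]
The vector $s_{j}$ is $\F_{j}$-measurable, and $\|s_{j}\|\le M_{0}+\frac{7}{3}\sqrt{\theta}M$ by \eqref{eq:close}.
Compare $(X_{j},s_{j},X'_{j},X_{j+1})$ with the following quadruple: draw $x$ from $\nu_{j}$, then $s$ from the law of $s_{j}$ given $X_{j}=x$, then $x'$ from $N(x,hI_{d})$, and then a point from $q_{x'}$.
The last point has law $\nu_{j+1}$, and only the first and third draws differ from ours.
Data processing and the chain rule give
\[
    D(\Law(X_{j+1})\|\nu_{j+1})\le D(\Law(X_{j})\|\nu_{j})+\frac{\tau^{2}\|s_{j}\|^{2}}{2h}.
\]
Summing over $j<n$ yields $D(\Law(X_{n})\|\nu_{n})\le(\beta T/2)(M_{0}+\frac{7}{3}\sqrt{\theta}M)^{2}$.

(3) \emph{Conclusion.}
By Lemma \ref{lem:prox}, we may use \eqref{eq:Phi} with $\nu=\nu_{n}$.
Together with \eqref{eq:end} and $\Phi(u)+C_{1}v/6\le\Phi(u+v)$, this gives
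\[
    \W(\Law(\hat{Y}_{n}),\nu_{n})\le\Phi\left(\sqrt{\beta T/2}\,(M_{0}+\tfrac{10}{3}\sqrt{\theta}M)\right).
\]
Now use $\frac{10}{3}M\le6M_{1}$ and add the bound on $\W(\nu_{n},\bar{\pi})$ from Lemma \ref{lem:prox}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound \eqref{eq:cP} was shown in Lemma \ref{lem:PI}.
Let $T:=k\eta$, and let $\tau:=\eta/N$ for some $N\in\N$.
Then $\hat{Y}_{j}:=Y_{j\tau}$ and $g_{j}:=g(j\tau)$ satisfy \eqref{eq:euler}: we let $\F_{j}$ be generated by $\xi$, all the $a_{i\eta}$ and $\{B_{t}\}_{t\le j\tau}$, and we let $Z_{j},Z'_{j}$ be the normalised increments of $B$ over the two halves of $[j\tau,(j+1)\tau]$.
We apply Proposition \ref{prop:main} with $n=Nk$ and $M_{1}=\sigma+\varepsilon$, using Lemma \ref{lem:Y}.
\begin{itemize}
    \item If $L\eta\le1/9$, take $N=1$ and $M_{0}=\varepsilon$. Then $M_{0}+6\sqrt{\theta}M_{1}\le3\varepsilon+6\sqrt{L\eta}\,\sigma$.
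    \item If $L\eta>1/9$, take $M_{0}=2\sigma+\varepsilon$ and let $N\to\infty$. Then $M_{0}+6\sqrt{\theta}M_{1}$ tends to $2\sigma+\varepsilon\le3\varepsilon+6\sqrt{L\eta}\,\sigma$.
\end{itemize}
By the Cauchy--Schwarz inequality and the definition of $f$,
\[
    \frac{\beta T}{2}\left(3\varepsilon+6\sqrt{L\eta}\,\sigma\right)^{2}\le(9+108)\,\frac{\beta T}{2}\left(\varepsilon^{2}+\frac{L\eta\sigma^{2}}{3}\right)\le117f.
\]
In both cases, therefore,
\[
    \W(\mu_{k\eta},\bar{\pi})\le\Phi(11\sqrt{f})+\sqrt{2C_{2}\cP}\,e^{-k\eta/(2\beta\cP)}.
\]
Lemma \ref{lem:div} and \eqref{eq:Phi} give $\W(\pi,\bar{\pi})\le\Phi(\sqrt{f})$.
The theorem follows from the triangle inequality, since
\[
    \Phi(11\sqrt{f})+\Phi(\sqrt{f})=C_{1}\left(2f^{1/2}+\frac{\sqrt{11}+1}{\sqrt{5}}f^{1/4}\right)\le2C_{1}\left(f^{1/2}+f^{1/4}\right).\qedhere
\]
\end{proof}

\end{document}
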